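# Approximating Optimal Physical Sorting on Grids with Any Number of Empty Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Colored agents stand on an obstacle-free rectangular grid with $N$ cells and at least two rows and two columns. They move simultaneously, but an agent may only step into a cell that is already empty. We want a centralized algorithm that takes them from an arbitrary initial configuration to a prescribed target in few time steps, however few the empty cells are and wherever they lie.

We characterize the optimal makespan $\mathrm{OPT}$ of every instance up to an absolute constant factor. We then give a deterministic polynomial-time algorithm with approximation ratio $O(\min\{k+1,\ \log N/\log\log N\})$, where $k$ is the number of colors carried by more than one agent. The ratio is thus constant for labeled agents and for any fixed number of colors. Both terms are tight up to constant factors: the first for large fixed $k$ unless $\mathrm P=\mathrm{NP}$, and the second unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. For sorting agents into columns by color, where no single target is prescribed, we obtain makespan $O(\mathrm{OPT}+w)$ on $w$ rows, for any number of colors.

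**Keywords:** physical sorting, multi-agent path finding, sliding puzzles, approximation algorithms

## 1. Introduction

Imagine that the vehicles on a crowded road or parking lot must be rearranged. A vehicle can only advance into a space that is already free, so all motion takes place next to the free spaces. Some parts of the lot may have many of these and other parts almost none. How long must the rearrangement take, and can a nearly fastest plan be found efficiently?

Rabinovich, Amir and Bruckstein [1] answered this question exactly for red and blue agents on two rows, one of them initially empty. They asked what happens with more rows and arbitrary initial positions, and with more colors. In this work we keep their rule of motion and allow any rectangle, any initial configuration and any colors. The problem then contains the $(n^2-1)$-puzzle and is NP-hard [2], so we look for a guarantee relative to the optimum of each instance.

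Such guarantees are known at two extremes. Ratner and Warmuth [2] gave a constant-factor approximation for labeled agents and one empty cell, where there is no parallelism. Demaine et al. [3] gave one for agents that may enter a cell while it is being vacated, where empty cells are not needed at all. Between the extremes, the empty cells, or *holes*, act as workers. Each performs one move per time step, must walk to its work, and displaces the agents it passes on the way.

This picture suggests a lower bound. In $\tau$ steps, the work inside a $\tau\times\tau$ square can only be done by holes that start nearby. They must pay for the distances the agents travel, and for a tour of the cells that have to change. Our first result is that, up to a constant factor, there is no obstruction beyond this one, the speed limit on agents and holes, and the parity obstruction of the 15 puzzle (Theorem 4.4). The main step shows that $h$ holes in a rectangle can divide any job among themselves with speed-up $\Omega(h)$, apart from an additive term proportional to the longer side (Theorem 5.1).

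When agents share colors, we must also decide which agent goes to which target cell. Let $k$ be the number of shared colors. For a prescribed target, we compute in polynomial time a schedule of makespan

$$O\Big(\min\Big\{k+1,\ \frac{\log N}{\log\log N}\Big\}\Big)\cdot \mathrm{OPT}$$

(Theorem 7.2). In the model of [3], a constant ratio is possible for any number of colors. Here both terms of the minimum are necessary, under the assumptions stated in the abstract (Theorem 8.1). The reason is that a chain of agents of one color can pass a surplus along, and chains of different colors compete for the same holes. So the problem has a constant-factor approximation with two colors and with all colors distinct, but not in between, unless $\mathrm P=\mathrm{NP}$.

On a road with $w$ rows, we also obtain makespan $O(\mathrm{OPT}+w)$ regardless of $k$. This bound extends to the sorting goal of [1], with any number of colors and any solvable initial configuration (Corollary A.1). Unlike the results of [1], ours are not exact, and we have not tried to make the constants small.

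## 2. Related Work

Solvability of sliding puzzles is classical [4, 5]. Alpert [6] studies how fast large puzzles with many holes can be solved, as a function of the size of the board. Similar puzzles model dense storage systems [7].

The closest earlier results are those of [2] and [3]. The latter have been extended to higher dimensions [8] and, with shape-dependent bounds, to polyominoes [9]. On a rectangle, the optimum in the model of [3] is proportional to the largest distance an agent must travel. That is false in our model.

Gozon and Yu [10, 11] allow a straight line of agents to slide toward a hole in one step. They prove NP-hardness and give bounds for worst-case and random instances, labeled and colored, with any number of holes. McManamon and Yu [12] give worst-case bounds on other graphs when agents may follow one another. To our knowledge, no constant-factor guarantee for every instance was known in our model with an arbitrary number of holes, even for labeled agents.

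Several of our tools are borrowed. Touring the cycles of a permutation comes from [2], splitting a tour among workers from [13], and tiling at the scale of the optimum from [3]. Bringing holes to a place, swapping there and undoing the preparation is the idea of Push and Swap [14], and it is used in parallel in [12]. Our delay bound adapts the queueing argument of Valiant and Brebner [15]. We use randomized rounding and its derandomization [16, 17]. The threshold $\log N/\log\log N$ is known for congestion minimization in directed graphs [16, 18], and our reduction starts from Feige's multi-prover system [19].

## 3. Model

The grid has $w\ge2$ rows, $m\ge2$ columns and $N=wm$ cells. Each cell holds one *token*. A token is either an agent, with a color in $\{1,2,\dots\}$, or a hole, with color $0$. A *configuration* records the color in each cell.

In one time step we choose disjoint pairs of adjacent cells, each pair containing a hole, and swap the tokens in each pair. This is the rule of [1], since swapping two holes changes nothing. A *schedule* is a sequence of time steps, and its *makespan* is their number. Schedules can be run backwards. We may also *ignore* a hole, that is, plan as if it were an agent. The schedule remains legal.

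An instance consists of configurations $S\ne G$ with the same number of tokens of each color. We write $\mathrm{OPT}$ for the least makespan of a schedule from $S$ to $G$, and call the instance *solvable* if this is finite. The number of colors carried by at least two agents is $k$. All implied constants are absolute.

We write $d$ for Manhattan distance. The phrase "within $r$" refers to $\ell_\infty$ distance, so the cells within $r$ of a rectangle form a rectangle. For a set $X$ of cells, $\operatorname{tour}(X)$ is the least total Manhattan length of a cyclic ordering of $X$, and is $0$ if $|X|\le1$. It is monotone in $X$. An ordering of at most twice this length can be found from a minimum spanning tree.

A permutation $\pi$ of the cells sends the token at $v$ to $\pi v$. Its support $\operatorname{supp}\pi$ is the set of cells it moves. Put

$$\operatorname{len}(\pi)=\sum_v d(v,\pi v),\qquad \operatorname{cost}(\pi)=\operatorname{len}(\pi)+\operatorname{tour}(\operatorname{supp}\pi).$$

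Cycles are always nontrivial, and the *length* of a cycle means its $\operatorname{len}$. Every schedule *induces* a permutation. It *executes* $\pi$ if it takes the agent in each occupied cell $v$ to $\pi v$. An *assignment* is a permutation with $G(\pi v)=S(v)$ for all $v$.

We use two known facts.

**Fact 3.1** ([4, 5]). *In a rectangle with both sides at least $2$ and a single hole, at $e$, a permutation $\pi$ is induced by a schedule if and only if it satisfies the **parity condition** $\operatorname{sgn}\pi=(-1)^{d(e,\pi e)}$.*

With two or more holes, every permutation is induced. If the condition fails for one hole, first let a second hole make a swap that does not involve it.

**Fact 3.2** ([20]). *Every permutation of a rectangle with sides at most $D$ is a product of at most $3D$ rounds of disjoint adjacent swaps, which can be found in polynomial time.*

By omitting the swaps of two agents, we can therefore move the holes onto any set of cells of the right size in $3D$ steps.

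The following way of cutting cycles is used three times.

**Observation 3.3.** *Let $Y\subseteq\operatorname{supp}\pi$. Let $\pi_Y$ send each cell of $Y$ to the next cell of $Y$ on its cycle, and fix all other cells. Write $\pi=\pi_Y\rho$. Then $\rho$ keeps the cycles of $\pi$ that miss $Y$. It cuts the others into arcs, each running from a cell of $Y$ to just before the next one, and closes each arc up. Closing an arc at most doubles its length, and a cycle of $\pi_Y$ is no longer than the cycle of $\pi$ containing it.*

## 4. A lower bound on makespan

Fix an integer $\tau\ge1$. Starting from the lower left corner, cut the grid into $\tau\times\tau$ squares, truncated at the boundary. We call these *$\tau$-tiles*. Let $M=\{v:S(v)\ne G(v)\}$.

**Definition 4.1.** For a tile $Q$, let $H(Q)$ be the number of holes of $S$ within $2\tau$ of $Q$, and let $W_\pi(Q)=\sum_{v\in Q}d(v,\pi v)$. A hole of $S$ at $e$ is **lonely** if the tokens of $S$ within $7\tau$ of $e$ all have different colors. In that case $A_e$ denotes the set of cells within $3\tau$ of $e$.

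Each hole is counted by at most $25$ tiles. A lonely hole has no other hole within $7\tau$.

**Definition 4.2.** Let $\lambda\ge1$ be an integer. An assignment $\pi$ is **$(\tau,\lambda)$-admissible** if:

- **(A1)** $d(v,\pi v)\le\tau$ for every cell $v$;
- **(A2)** $W_\pi(Q)+\operatorname{tour}(M\cap Q)\le\lambda\tau H(Q)$ for every $\tau$-tile $Q$;
- **(A3)** for every lonely hole $e$, the restriction of $\pi$ to $A_e$ satisfies the parity condition.

Let $\tau^*$ be the least $\tau$ for which a $(\tau,5)$-admissible assignment exists, or $\infty$ if there is none.

Condition (A3) makes sense, and does not depend on the choice of $\pi$, for the following reason.

**Observation 4.3.** *Every assignment satisfying (A1), and (A2) for some $\lambda$, maps each $A_e$ to itself. All such assignments agree on $A_e$.*

*Proof.* By (A2), every moved cell is within $3\tau$ of a hole. If $v\in A_e$ is moved, then $\pi v$ is a moved cell within $4\tau$ of $e$. A hole within $3\tau$ of $\pi v$ can only be $e$, so $\pi v\in A_e$. The colors in $A_e$ are distinct, so they determine the restriction. ∎

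This section and the next two prove the following theorem.

**Theorem 4.4.** *There is an absolute constant $C$ such that every instance satisfies $\tau^*\le\mathrm{OPT}\le C\tau^*$.*

The first inequality follows from the next lemma.

**Lemma 4.5.** *If $\mathrm{OPT}\le\tau$, then the assignment $\pi$ induced by an optimal schedule satisfies (A1) and (A3), and every tile satisfies*

$$W_\pi(Q)\le2\tau H(Q),\qquad \operatorname{tour}(M\cap Q)\le3\tau H(Q).$$

*Proof.* Tokens move at most one cell per step, which gives (A1). Every swap that moves a token originally in $Q$ involves a hole that started within $2\tau$ of $Q$. Each such hole makes at most $\tau$ swaps, and a swap moves two tokens. This bounds $W_\pi(Q)$.

Every cell of $M\cap Q$ is visited by one of these holes. List the cells hole by hole, in the order of the visits. Each hole contributes length at most $\tau$, and passing to the next hole's cells costs at most $2\tau$.

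Finally, a lonely hole $e$ never leaves $A_e$, and no other hole enters it. Fact 3.1 gives (A3). ∎

## 5. An algorithm for a single rectangle

In this section we allow enough time for every hole to cross the region, so only the number of holes matters.

**Theorem 5.1.** *Let $R$ be a rectangle with sides between $2$ and $D$ that contains $h\ge1$ holes, and let $\pi$ be a permutation of $R$. If $h=1$, assume that $\pi$ satisfies the parity condition. Then we can compute in polynomial time a schedule inside $R$ that executes $\pi$ in $O(D+\operatorname{cost}(\pi)/h)$ steps.*

We will factor $\pi$ into sparse permutations and let small crews of holes carry tokens around their cycles. The crews disturb other agents as they travel, and we repair this afterwards by running the travel backwards. The first task is to keep the crews from jamming.

**Lemma 5.2.** *Travelers start at distinct nodes of a rectangular grid graph. Each must make a given sequence of consecutive trips. Suppose that each node is an endpoint of at most $9$ trips, counted with multiplicity. Then the travelers can be moved in rounds, along at most one edge per round, so that:*

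1. *each directed edge is used by at most one traveler per round;*
2. *no node ever holds more than $78$ travelers;*
3. *a trip between nodes at distance $\delta$ takes $O(\delta)$ rounds, and the next trip begins at once.*

*Proof.* We first divide the trips into straight *legs*. A trip inside one column needs at most one leg. Process the other trips in order of increasing distance $\delta$. A trip from $(x,y)$ to $(x',y')$ will have corners $(x,r)$ and $(x',r)$, where $|r-y|\le\delta$.

Let $I$ and $I'$ be the sets of rows within $\delta$ and $3\delta$ of $y$, respectively. Then $|I'|\le3|I|$. Each earlier corner belongs to its own trip endpoint, which lies in the same column and at most $2\delta$ rows away. So columns $x$ and $x'$ contain at most $18|I'|\le54|I|$ earlier corners in the rows of $I$. Choose $r\in I$ whose two nodes hold at most $54$ of them. In the end, each node has at most $55$ corners and starts at most $64$ legs. The legs of a trip have total length at most $4\delta$.

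Order all legs by increasing length, breaking ties arbitrarily. In each round, give every directed edge to the waiting traveler whose current leg is first in this order. A traveler starts its next leg as soon as it finishes one. This gives (1).

Consider the travelers waiting at a node to go east. In a round, at most one joins them by continuing a leg from the west, and one leaves if any were waiting. Their number is therefore at most one plus the number of eastward legs starting there. Over the four directions, at most $68$ travelers wait at a node. At most $10$ more have finished there or have no trips. This gives (2).

For (3), consider a leg $p$ with directed edges $1,\dots,\ell$. If its traveler is denied edge $j$ in round $t$, call $a=t-j$ the *lag* of this wait. Different waits have different lags. For a wait of lag $a$, take the largest $j'\le\ell$ such that edge $j'$ is crossed in round $a+j'$ by a leg $p'$ preceding $p$. Then $j'$ is the last common edge of $p$ and $p'$. Otherwise $p'$ would request edge $j'+1$ in the next round, and that edge would go to a leg preceding $p$.

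Thus $p'$ determines $a$, and the number of waits is at most the number of legs that precede $p$ and share a directed edge with it. Such legs have length at most $\ell$, so they start at one of $2\ell$ nodes. Hence there are at most $128\ell$ waits. ∎

Assume that $R$ has at least as many columns as rows. If it has fewer than $200$ columns, it has bounded size, and Theorem 5.1 follows from Fact 3.1. Otherwise, group the rows into consecutive groups of $2$ or $3$, and the columns into consecutive groups of $200$ to $399$. This divides $R$ into a coarse grid of *blocks*, each with between $400$ and $q=1200$ cells.

A *window* is one block or two adjacent blocks. The *shade* of a cell is its chessboard color. A *pair* consists of a hole and one other designated token.

**Observation 5.3.** *Suppose that a window contains a pair. Any permutation of the window that sends the pair to two cells of equal shade can be induced in $O(1)$ steps, up to exchanging the two members of the pair.*

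*Proof.* Ignore all holes but the one in the pair. The two alternatives have opposite signs and move this hole by distances of equal parity. One of them therefore satisfies the parity condition, and the window has bounded size. ∎

Put $g=1$ if $h=1$. Otherwise let $g$ be the smaller of $\lfloor h/2\rfloor$ and the number of blocks. In both cases $g=\Omega(h)$. Choose $g$ blocks, and in each of them two *home cells* of equal shade. Let $E$ be the set of home cells.

**Lemma 5.4.** *Let $L\ge D$, and let $\sigma$ be a permutation of $R$ with $\operatorname{len}(\sigma)\le gL$. Then $\sigma$ is a product of $O(1)$ permutations $\varphi$ supported in $\operatorname{supp}\sigma$, each of which has $\operatorname{len}(\varphi)=O(gL)$, has only cycles of length $O(L)$, and moves at most two cells of each block.*

*Proof.* We first shorten the cycles. Go around each cycle of length greater than $2L$, starting a new arc whenever the accumulated length reaches $2L$. Each arc has length at most $4L$, since $d(v,\sigma v)\le2D$. The set $Y$ of first cells of arcs has size at most $\operatorname{len}(\sigma)/L\le g$.

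By Observation 3.3, $\sigma=\sigma_Y\rho$, where $\operatorname{len}(\rho)\le2gL$ and the cycles of $\rho$ have length at most $8L$. Every cycle is a product of two involutions on its own cells. So $\sigma_Y$ is a product of two involutions on $Y$, each of total length at most $2Dg$. We now have three factors with all the required properties except the last.

Let $\psi$ be one of them. Divide each cycle of $\psi$ with at least $q$ cells into runs of $q$ to $2q-1$ consecutive cells. Any $j$ runs meet at least $j$ blocks. By Hall's theorem, we can choose one cell from each run, all in different blocks. Call this set $Z$, and write $\psi=\psi_Z\rho'$. The factor $\psi_Z$ has all the required properties.

Every cycle of $\rho'$ has fewer than $4q$ cells. Write each as a product of two involutions on its cells. A transposition used here is no longer than the cycle it comes from, so $\rho'$ is a product of two involutions of total length $O(gL)$ whose transpositions have length $O(L)$. In each involution, a transposition shares a block with fewer than $2q$ others. Greedy coloring splits the involution into $2q$ factors, in each of which a block meets at most one transposition. ∎

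**Lemma 5.5.** *Suppose that the two home cells of each chosen block hold a pair. Let $L\ge D$, and let $\sigma$ fix every cell of $E$ and satisfy $\operatorname{cost}(\sigma)\le gL$. Then $\sigma$ can be induced in $O(L)$ steps, up to exchanges within pairs.*

*Proof.* Throughout the proof we regard the members of a pair as identical. It suffices to treat one factor $\varphi$ from Lemma 5.4. Call the cells of $\operatorname{supp}\varphi$ *stations*. A *crew* consists of a pair and a *slot*, which is a third cell in the same block that is not a station.

*Itineraries.* Choose one representative cell from each cycle of $\varphi$, and order the representatives along a tour of length at most $2gL$. Give each cycle a weight equal to its length plus the distance from its representative to the next one. Each weight is $O(L)$, and their sum is $O(gL)$. Cut the list into at most $g$ consecutive parts of weight $O(L)$, and give each part to a different crew.

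A crew treats its cycles in order. For a cycle $(v_1\,v_2\cdots v_n)$ with representative $v_1$, it visits $v_1,v_2,\dots,v_n,v_1$. Including the trip from home, its itinerary has length $O(L)$. A station is an endpoint of at most four trips, and a block has at most two stations and one home. Lemma 5.2 therefore applies to the coarse grid, and all crews finish in $O(L)$ rounds.

*Motion.* To *transport* a crew to an adjacent block, exchange its three tokens with those in three cells of that block that are neither stations nor part of a crew. Two of these cells have equal shade. Send the pair to them, and let the third be the new slot. By Observation 5.3, this takes $O(1)$ steps.

Divide the transports of a round into eight batches, according to their direction and the parity of the coordinate along that direction. The windows in a batch are disjoint. A block holds at most $78+4$ crews during the round, so the three cells needed always exist.

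To *visit* a station, a crew exchanges the tokens in its slot and in the station, again by Observation 5.3. At most four visits ever occur in one block. Thus a round, together with the visits that follow it, takes $O(1)$ steps.

When all crews have finished, undo all the transports in reverse order, without undoing the visits. This is possible because visits do not change the positions of the pairs.

*The resulting permutation.* Let $F$ be the product of the transports that precede a given visit $V$. The whole schedule induces the product, in time order, of the conjugates $F^{-1}VF$. Now $F$ fixes all stations and sends the crew's original slot $s$ to its current slot. A visit to $v$ therefore contributes the transposition $(s\ v)$.

Different crews use disjoint sets of cells in these transpositions. Applying $(s\ v_1),(s\ v_2),\dots,(s\ v_n),(s\ v_1)$ in this order gives the cycle $(v_1\cdots v_n)$ and fixes $s$. So the schedule induces $\varphi$. ∎

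*Proof of Theorem 5.1.* We construct two schedules of $O(D)$ steps that bring the pairs home. One starts from the given configuration and induces a permutation $\alpha$. The other starts from its image under $\pi$ and induces $\beta$.

If $h\ge2$, ignore all but $2g$ holes and bring these to $E$ by Fact 3.2. Each pair then consists of two holes.

If $h=1$, let $\alpha$ take the hole to a home cell, and pair it with the agent then in the other home cell. For $\beta$, walk the hole toward this agent until they share a window. Then carry both home, one block at a time, by Observation 5.3.

The permutation $\pi'=\beta\pi\alpha^{-1}$ maps $E$ to itself. Let $\sigma$ agree with $\pi'$ outside $E$ and fix every cell of $E$. The swaps of $\alpha$ and $\beta$ take place along $O(g)$ walks of length $O(D)$. Hence $\operatorname{cost}(\sigma)\le\operatorname{cost}(\pi)+O(gD)$.

Run $\alpha$, then the schedule of Lemma 5.5 with $L=D+\operatorname{cost}(\sigma)/g$, and then $\beta$ backwards. This takes $O(D+\operatorname{cost}(\pi)/h)$ steps.

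The middle part agrees with $\pi'$ outside $E$. If $h\ge2$, then $E$ contains only holes, and we are done. If $h=1$, then both the middle part and $\pi'$ satisfy the parity condition. Both are even, because the two home cells have equal shade. They cannot differ by a transposition, so they are equal. ∎

Taking $R$ to be the whole grid shows that every solvable instance has $\mathrm{OPT}=O(N^2)$.

## 6. An algorithm for the whole grid

When $\mathrm{OPT}$ is much smaller than the grid, the holes must work near their initial positions. A cycle of the assignment may nevertheless run across the entire grid. We will break such cycles by parking some of their tokens in nearby holes.

**Proposition 6.1.** *Given a $(\tau,\lambda)$-admissible assignment $\pi$, we can compute in polynomial time a schedule from $S$ to $G$ of makespan $O(\lambda\tau)$.*

*Proof.* We refer to tokens by their cells in $S$.

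*Step 1: lonely holes.* The rectangles $A_e$ are disjoint. Each meets $O(1)$ tiles, and these have $H(Q)\le1$. Every moved cell of $A_e$ lies in $M$, since the colors there are distinct. By (A2), the restriction of $\pi$ to $A_e$ has cost $O(\lambda\tau)$. By (A3) and Theorem 5.1, we can execute all these restrictions simultaneously in $O(\lambda\tau)$ steps.

Remove their cycles from $\pi$. Also remove all cycles that miss $M$. Such a cycle contains only one color and has no effect.

Call a tile *active* if it contains a cell that $\pi$ still moves. An active tile $Q$ has $H(Q)\ge1$. No hole counted by $H(Q)$ is lonely, since a lonely hole $e$ within $2\tau$ of $Q$ would give $Q\subseteq A_e$.

*Step 2: parking places.* Put $\Lambda=50\lambda\tau$. A cycle is *short* if its length is less than $\Lambda$. Divide every other cycle into runs $I$ of consecutive cells, with weights

$$\omega(I)=\sum_{v\in I}d(v,\pi v)\in[\Lambda,3\Lambda].$$

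We claim that each run can be given a token $y_I\in I$ and a hole $z_I$ counted by a tile that meets $I$, with all these tokens distinct.

It suffices to satisfy these demands fractionally, by the integrality of bipartite matching. Spread the demand for $y_I$ evenly over $I$. By (A1), $I$ has at least $50$ cells, so each receives less than $1/2$. For the demand for $z_I$, let each $v\in I$ spread the amount $d(v,\pi v)/\omega(I)$ evenly over the holes counted by its tile. By (A2), one tile gives a hole at most $\lambda\tau/\Lambda=1/50$ in total. A hole therefore receives at most $25/50$ from these demands. No token receives more than $1$, which proves the claim.

*Step 3: three layers.* Put $a_I=\pi y_I$ and $b_I=\pi z_I$. These cells are all distinct. Let $I^-$ be the run preceding $I$ on its cycle. Apply the following permutations in order.

1. The factor $\rho$ of Observation 3.3, with $Y=\{a_I\}$. It takes every token to its destination, except that $y_I$ goes to $a_{I^-}$.
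2. The disjoint transpositions $(a_{I^-}\ b_I)$. They park each $y_I$ at $b_I$ and put a hole in every $a_I$.
3. The disjoint transpositions $(b_I\ a_I)$. They deliver each $y_I$ and put a hole back in every $b_I$.

The resulting configuration is $G$.

Give every cycle of every layer an *anchor*. A short cycle of $\pi$ is anchored at one of its cells in $M$. The closed arc ending at $y_I$, and the two transpositions containing $b_I$, are anchored at $z_I$. Each cycle has length $O(\Lambda)$ and lies within $O(\Lambda)$ of its anchor.

*Step 4: the cost near one large tile.* Fix a layer and a $\Lambda$-tile $P$, which is a union of $\tau$-tiles. Let $\varphi_P$ be the product of the layer's cycles anchored in $P$. Let $h_P$ be the number of holes of $S$ within $2\Lambda$ of $P$. We claim that

$$\operatorname{cost}(\varphi_P)=O(\Lambda h_P).\tag{6.1}$$

At most $h_P$ of these cycles belong to runs, and each has length $O(\Lambda)$. The short cycles lie within $\Lambda$ of $P$. Summing (A2) over the tiles they meet bounds their total length by $25\lambda\tau h_P$.

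To tour the anchors, pay $O(\Lambda)$ for each $z_I\in P$, and pay $\operatorname{tour}(M\cap Q)+O(\Lambda)=O(\Lambda H(Q))$ for each active tile $Q\subseteq P$. The total is $O(\Lambda h_P)$. Going around each cycle upon reaching its anchor gives a tour of the support. This proves (6.1).

*Step 5: execution.* Let $R_P$ be the rectangle of cells within $C_0\Lambda$ of $P$, where $C_0$ is a large constant. These rectangles can be divided into $O(1)$ families of pairwise disjoint rectangles. We treat the layers in order and, within a layer, the families in order. For each family we execute all its permutations $\varphi_P$ simultaneously, each inside $R_P$.

Between these stages, the configuration is the same as if all tokens, including holes, had followed the cycles executed so far. Under this convention every token moves $O(\Lambda)$ in total, with a constant independent of $C_0$. For large $C_0$, the rectangle $R_P$ therefore contains $\operatorname{supp}\varphi_P$ and, at the start of every stage, all tokens that began within $2\Lambda$ of $P$. In particular, it contains at least $h_P$ holes.

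If $\varphi_P$ is not the identity, some hole within $2\tau$ of $P$ is not lonely. Then $h_P\ge1$, and $R_P$ contains two tokens of the same color. Suppose that $R_P$ has only one hole and the parity condition fails. The two tokens are then agents, and we precede $\varphi_P$ by their transposition. This corrects the parity, adds $O(\Lambda)$ to the cost, and does not change the resulting configuration.

By Theorem 5.1 and (6.1), each of the $O(1)$ stages takes $O(\Lambda)$ steps. ∎

Lemma 4.5 and Proposition 6.1 together prove Theorem 4.4.

## 7. Choosing the assignment

It remains to find an admissible assignment. We round a fractional one, color by color. Rounding the individual pairs could change the work in a tile by a large amount, so we round only the flows between clusters of cells and then solve each cluster separately.

**Lemma 7.1.** *Given $\tau\ge\mathrm{OPT}$, we can compute in deterministic polynomial time a $(13\tau,\lambda)$-admissible assignment with*

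$$\lambda=O(\min\{k+1,\ \log N/\log\log N\}).$$

*If also $\tau\ge w$, we can achieve $\lambda=O(1)$.*

*Proof.* Take a variable $x_{uv}\ge0$ for each pair of cells with $S(u)=G(v)$ and $d(u,v)\le\tau$. Impose, for all cells and all $\tau$-tiles,

$$\sum_v x_{uv}=1,\qquad\sum_u x_{uv}=1,\qquad\sum_{u\in Q}\sum_v d(u,v)\,x_{uv}\le2\tau H(Q).\tag{7.1}$$

This linear program is feasible by Lemma 4.5. Fix a solution, and call $x_{uv}$ the *mass* of the pair $(u,v)$.

*Clusters.* For a tile $Q$ and $0\le r<\tau$, let $Q^r$ be the set of cells within $r$ of $Q$. A pair $(u,v)$ is separated by $Q^r$ for at most $d(u,v)$ values of $r$, and only if $u$ is within $2\tau$ of $Q$. By (7.1) and averaging, for some $r$ the separated mass is at most $50$ times the number of holes within $4\tau$ of $Q$.

Choose such a set for every tile, order these sets, and give each cell to the first set containing it. This partitions the grid into *clusters* $K$ with sides less than $3\tau$. Let $H_K$ count the holes of $S$ within $7\tau$ of $K$. Let $o(K)$ be the mass of the pairs that start in $K$ and end outside it. Each such pair is separated by the chosen set of one of the $O(1)$ tiles within $2\tau$ of $K$. Hence, for an absolute integer $C_1$,

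$$o(K)\le C_1H_K,\qquad\sum_{u\in K}\sum_v d(u,v)\,x_{uv}=O(\tau H_K).\tag{7.2}$$

*Rounding the flows.* For each color $c$, including $0$, let $F_c(K,K')$ be the mass of that color going from $K$ to $K'\ne K$, and put $o_c(K)=\sum_{K'}F_c(K,K')$. The net outflow of $F_c$ at $K$ is the integer $s_c(K)-t_c(K)$, where $s_c$ and $t_c$ count cells of color $c$ in $S$ and $G$.

By the integrality of network flows with bounds on edges and nodes, $F_c$ is a convex combination of integer flows $\hat F_c$ with the same net outflows, in which every $\hat F_c(K,K')$ and every total outflow $\hat o_c(K)$ is the floor or ceiling of its fractional value. Such a combination, with polynomially many terms, can be computed in polynomial time. Select one term for each color, and put $\hat o(K)=\sum_c\hat o_c(K)$.

*Building the assignment.* Inside $K$, take a matching of size $s_c(K)-\hat o_c(K)$ and least total length between the cells of color $c$ in $S$ and in $G$. This size is nonnegative, because $o_c(K)\le s_c(K)$. It is at most $t_c(K)$, because it equals $t_c(K)$ minus the inflow of $\hat F_c$.

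The pairs of color $c$ inside $K$ form a fractional matching of size $s_c(K)-o_c(K)$. We can reach the required size either by scaling this down, or by adding at most $o_c(K)$ mass between unsaturated cells, at distance at most $6\tau$. Fractional bipartite matchings of a fixed integer size form an integral polytope. So the length of our matching exceeds that of the fractional one by at most $6\tau\,o_c(K)$.

Send the unmatched tokens to the unmatched target cells of other clusters, as $\hat F_c$ prescribes. Each travels at most $6\tau+\tau+6\tau=13\tau$. By (7.2), the resulting assignment satisfies

$$\sum_{v\in K}d(v,\pi v)=O\big(\tau(H_K+\hat o(K))\big).\tag{7.3}$$

*Bounding the outflow.* If $H_K=0$, then $\hat o(K)=0$. Suppose that $H_K\ge1$. A color carried by one agent already has an integer flow. Hence every selection gives

$$\hat o(K)\le o(K)+k+1=O((k+1)H_K).$$

Now select the terms at random according to their coefficients, independently for different colors. The number $X_K$ of colors whose outflow at $K$ is rounded up is a sum of independent indicators with total mean at most $C_1H_K$. For an integer $\theta\ge3$, it follows that

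$$\mathbb E\sum_{K:\,H_K\ge1}\theta^{X_K-\theta C_1H_K}\le\sum_{K:\,H_K\ge1}(e/\theta)^{\theta C_1H_K}\le N(e/\theta)^\theta.$$

This is less than $1$ for some $\theta=O(\log N/\log\log N)$. Fix the colors one at a time without increasing the conditional expectation. We obtain $X_K\le\theta C_1H_K$ for every cluster, and so $\hat o(K)\le o(K)+X_K=O(\theta H_K)$.

*The case $\tau\ge w$.* Here we choose the clusters differently. For each $j\ge1$, consider the vertical lines to the right of columns $(2j-1)\tau+1,\dots,2j\tau$, and cut along one that is crossed by the least mass. Lines outside the grid have mass zero. The clusters again have sides less than $3\tau$, and the same averaging gives (7.2).

The cuts are more than $\tau$ apart, so only consecutive clusters exchange mass. The net flow of each color across each cut is therefore an integer. Take this net flow as $\hat F_c$. Then $\hat F_c\le F_c$, the construction of the assignment applies unchanged, and $\hat o(K)\le C_1H_K$.

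*Admissibility.* Pass to the scale $\tau'=13\tau$, where (A1) holds. A $\tau'$-tile meets $O(1)$ clusters, and the holes counted by their numbers $H_K$ are within $10\tau$ of it. So (7.3) gives the required bound on $W_\pi$. Lemma 4.5, applied at scale $\tau'$, bounds the tour term, and (A2) follows. That lemma and Observation 4.3 give (A3). ∎

With $\lambda$ as in Lemma 7.1, the complete algorithm is as follows.

> **Algorithm 1.** For $\tau=1,2,\dots$:
>
> 1. Solve (7.1). If it is infeasible, continue with the next $\tau$.
> 2. Round the solution to an assignment $\pi$, as in Lemma 7.1.
> 3. If $\pi$ is $(13\tau,2\lambda)$-admissible when the tours in (A2) are replaced by their spanning-tree approximations, output the schedule of Proposition 6.1 and stop.

**Theorem 7.2.** *For every solvable instance with a prescribed target, we can compute in deterministic polynomial time:*

1. *a schedule of makespan $O(\min\{k+1,\ \log N/\log\log N\})\cdot\mathrm{OPT}$;*
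2. *a schedule of makespan $O(\mathrm{OPT}+w)$.*

*Proof.* The test in line 3 takes polynomial time. It accepts every $(13\tau,\lambda)$-admissible assignment, and only $(13\tau,2\lambda)$-admissible ones. By Lemma 7.1, the algorithm stops at some $\tau\le\mathrm{OPT}=O(N^2)$, and Proposition 6.1 gives (1).

For (2), start at $\tau=w$ and use the second part of the lemma. The algorithm then stops at some $\tau\le\max\{\mathrm{OPT},w\}$. ∎

## 8. Hardness for many colors

We now show that the ratio in Theorem 7.2 cannot be improved beyond a constant factor, as a function of either $k$ or $N$.

**Theorem 8.1.** *There is a constant $c>0$ such that the following hold for solvable instances with a prescribed target.*

1. *For every sufficiently large fixed $k$, approximating $\mathrm{OPT}$ within $ck$ is NP-hard, even when the agents have only $k$ colors in total.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm approximates $\mathrm{OPT}$ within $c\log N/\log\log N$ for all large $N$.*

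We use Feige's $r$-prover system for a 3SAT formula of size $n$ [19, Section 2.3]. For a suitable $\ell=O(\log r)$, the verifier draws one of $n^{O(\ell)}$ random strings and sends each prover a question determined by it. Each prover answers with $O(\ell)$ bits. From each answer and the random string, the verifier extracts an $\ell$-bit word. If the formula is satisfiable, the provers can make all $r$ words equal for every random string. Otherwise, under any strategies, the probability that some two words are equal is at most $r^22^{-\Omega(\ell)}<1$.

Call each question to prover $i$ a *variable of group $i$*, and call its possible answers its *options*. A *selection* picks one option for each variable. For each random string, call every $r$-tuple of answers with pairwise different words a *conflict*. Thus a conflict has one option from each group. We obtain the following restatement.

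**Fact 8.2.** *The variables, options and conflicts can be listed in time $(2^rn)^{O(\log r)}$. If the formula is satisfiable, some selection contains at most one option of each conflict. Otherwise, every selection contains all the options of some conflict.*

*Proof of Theorem 8.1.* Let $r\ge4$ and $\Delta=10r$. We use colors $1,\dots,r$ and one *background* color. The grid is made of $r\times r$ squares, called *sites*, with integer coordinates $(x,y)$. In each site, reserve four cells for each $i\le r$, all distinct: a relay cell, a terminal cell, a return cell and a spare cell.

*Construction.* Number the options in each group consecutively from $1$, keeping the options of each variable together. Let $p_{\max}$ be the largest number used. Let $p_i(j)$ be the number of the option of group $i$ in conflict $j$.

Give each conflict $j$ an interval $X_j$ of $3\Delta$ consecutive $x$-coordinates. Place these intervals inside $(0,X)$, separated from each other and from both ends by gaps of $\Delta p_{\max}$. For each group, choose an integer function $y_i$ on $\{0,\dots,X\}$, with values in $[-\Delta p_{\max},0]$, such that

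$$|y_i(x+1)-y_i(x)|\le1,\qquad y_i(x)=-\Delta p_i(j)\ \text{ for }x\in X_j.$$

The grid consists of the sites with $0\le x\le X$ and $|y|\le\Delta p_{\max}$.

The *strand* of option $p$ of group $i$ consists of the sites $(x,y_i(x)+\Delta p)$ for $0\le x\le X$. The *gadget* of a variable consists of its strands and the two vertical segments, at $x=0$ and $x=X$, that join their ends. The function $y-y_i(x)$ is $1$-Lipschitz for Manhattan distance. Hence different strands of one group are at least $\Delta$ sites apart, and so are different gadgets of one group.

Over $X_j$, all strands are horizontal and their heights are multiples of $\Delta$. Those at height $0$ are exactly the options of conflict $j$. Call $X_j\times\{0\}$ the *corridor* of this conflict.

In both $S$ and $G$, each site of a gadget of group $i$ has an agent of color $i$ in its $i$th relay cell and a hole in its $i$th spare cell. The one exception is that a corridor site gets only one hole in total. For each variable of group $i$, choose a site on its left segment and a site on its right segment. Put an agent of color $i$ in the $i$th terminal cell of the left site in $S$, and of the right site in $G$. Fill all remaining cells with background agents. There are at least two holes, so the instance is solvable.

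*Satisfiable formulas.* Take a selection containing at most one option of each conflict. For each variable, follow a simple path of sites from its left terminal to its right terminal along the selected strand. Form a cycle that goes from the left terminal through the relay cells of this path to the right terminal, and comes back through the return cells. Together these cycles form an assignment that moves no token farther than $\tau=4r$.

Each path through a site accounts for at most three moved cells and at most one cell of $M$ there. Every site has at least as many holes as paths. So $W_\pi(Q)\le3\tau H(Q)$ and $\operatorname{tour}(M\cap Q)\le2\tau H(Q)$. No hole is lonely, since every site contains several background agents. Theorem 4.4 gives $\mathrm{OPT}=O(r)$.

*Unsatisfiable formulas.* Suppose that a schedule has makespan $T<r^2/3$, and let $\pi$ be the assignment it induces. The initial and final sites of any token are at distance at most $T/r+2<\Delta$.

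Start at the left terminal of a variable and apply $\pi$ repeatedly. We pass through relay cells of the same gadget until we reach its right terminal. Consider the part of this chain between its last cell with $x=0$ and the first later cell with $x=X$. The cells strictly between these two lie on a single strand, because strands are $\Delta$ apart. Select the option of that strand.

Some conflict $j$ has all its options selected. Consider the $\Delta r$ vertical lines immediately to the right of the cell columns in the middle third of its corridor. For each line and each color $i\le r$, some agent in the corresponding part of a chain starts on the left of the line and ends on its right. This agent starts within $T$ of the line, and therefore in the corridor.

The hole it uses to cross the line started within $2T$ of the agent, and so within $3T<r^2$ of the middle third of the corridor. The only such holes are among the $3\Delta$ holes of the corridor. We have found $\Delta r^2$ different moves made by these holes. Thus $3\Delta T\ge\Delta r^2$, a contradiction.

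The two cases differ by a factor $\Omega(r)$, and the construction has size and running time $(2^rn)^{O(\log r)}$. Taking $r=k-1$ proves (1). Taking $r=\lceil\log n\rceil$ gives $N\le n^{O(\log\log n)}$ and $\log N/\log\log N=O(r)$, which proves (2). ∎

## 9. Discussion

We have determined, up to a constant factor, how long it takes to rearrange agents on a rectangle when they can only move into empty cells. Apart from speed and parity, the answer depends only on how much work each region requires and how many holes can reach it. Once a good assignment is known, avoiding collisions costs only a constant factor. The larger loss with many colors comes from choosing the assignment.

The paper [1] also asks about agents with different speeds. Suppose that each agent can move once in every $p$ steps or faster, and at most once per step. Slowing our schedules down by a factor $p$ makes them legal, so the upper bounds hold with an extra factor $p$.

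Several questions remain.

1. How small can the approximation constant be made for labeled agents, or for two colors?
2. Can labeled agents with only local sensing and communication achieve makespan $O(\mathrm{OPT})$, in the spirit of the local rule of [1]?
3. Can the term $w$ in Corollary A.1 be removed? The hard instances of Section 8 do not have column-sorted targets.

## Appendix A. Sorting into columns

Suppose that the agents have at least two colors. A configuration is *column-sorted* if no column contains agents of two colors, the columns of each color are consecutive, the colors increase from left to right, and the first and last columns are occupied. For two colors, this is the goal of [1]. In this appendix, $\mathrm{OPT}$ is the least time needed to reach any column-sorted configuration.

We use a theorem of Panova [21]: a permutation of a path that moves each element at most $b\ge1$ places is a product of at most $2b-1$ rounds of disjoint adjacent swaps.

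**Corollary A.1.** *From every configuration $S$ that can be column-sorted, we can compute in polynomial time a column-sorting schedule of makespan $O(\mathrm{OPT}+w)$, for any number of colors and holes.*

*Proof.* In any configuration, number the agents from left to right, breaking ties arbitrarily. Number the holes in the same way. Call two configurations *$T$-close* if their $i$th agents are at most $T$ columns apart for every $i$, and likewise for their holes. The final configuration $G^*$ of an optimal schedule is $\mathrm{OPT}$-close to $S$.

In a column-sorted configuration, the color of the $i$th agent depends only on $i$. Let $n_x$ be the number of agents in the first $x$ columns. The pair $(n_{x-1},n_x)$ determines which numbered agents and holes lie in column $x$. Being column-sorted and being $T$-close to $S$ are therefore conditions on these consecutive pairs. Dynamic programming finds a column-sorted $G$ that is $T$-close to $S$ for the least possible $T$. Then $G$ and $G^*$ are $(2\,\mathrm{OPT})$-close.

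We claim that $G$ can be reached from $G^*$ in $O(\mathrm{OPT}+w)$ steps. Index the rows modulo $w$. In both configurations, rearrange each column so that the $i$th agent is in row $i$. Since the agents of a column have one color, this takes $O(w)$ steps by Fact 3.2.

The empty rows of column $x$ are now $n_x+1,\dots,n_{x-1}+w$. Its holes have the numbers $w(x-1)-n_{x-1}+1,\dots,wx-n_x$. We may thus take the $j$th hole to be in row $1-j$.

Each row now contains the same numbered agents and holes in both configurations, each displaced by at most $2\,\mathrm{OPT}$. Apply Panova's theorem to all rows at once, omitting swaps of two agents. This produces the correct set of occupied cells in at most $4\,\mathrm{OPT}$ steps. It also produces the correct colors, since the agents in a row keep their order. The claim follows.

Hence the instance $(S,G)$ has optimal makespan $O(\mathrm{OPT}+w)$. Apply the second part of Theorem 7.2 to it. ∎
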